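# Minimax Rates for the Stretching Directions of a Skew-Normal-Tukey-$h$ Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mondal and Genton (2023) built the skew-normal-Tukey-$h$ distribution by stretching a skew-normal vector along the coordinate axes, and suggested allowing arbitrary directions. We determine how accurately such directions can be estimated, for fixed dimension, strictly positive tail parameters and a compact parameter set. The directions are identifiable up to order and sign. The local minimax rate for the tilt of one direction toward another is $n^{-\max(1/2,\lambda)}$ times an explicit power of $\log n$, where $\lambda$ is the positive eigenvalue of a $2\times2$ matrix that combines tail-thickness, skewness and correlation. The lower bound holds even if all other parameters are known. One test-based estimator attains all the rates with every parameter unknown, and maximum likelihood attains them up to logarithmic factors. The same rates give the detection boundary for the hypothesis that the directions are the coordinate axes.

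## 1 Introduction

The tails of multivariate data are often thicker in some directions than in others. Two constructions are commonly used to model this:

1. **Linear mixing** of independent heavy-tailed variables, as in independent component analysis and the multiple-scaled distributions of Forbes and Wraith (2014). The directions are free, but the components are independent.
2. **Component-wise transformation** of a light-tailed vector, as in Field and Genton (2006) and the skew-normal-Tukey-$h$ ($\mathcal{SNTH}$) distribution of Mondal and Genton (2023). The components are dependent, but the directions are the coordinate axes.

For the first construction, Chen and Bickel (2005) and Anderson et al. (2015) studied recovery of the mixing matrix under weak moment assumptions. It is also known that heavy tails can help. Shereshevski et al. (2001) found faster than root-$n$ separation of independent symmetric sources. In autoregressions with independent shocks, Davis and Ng (2023) obtained errors of order $n^{-1/\alpha}$ for the coefficient of a regressor with tail index $\alpha\in(1,2)$.

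For the second construction, Mondal and Genton (2023, Section 7) suggested freeing the directions. This leads to the model

$$Y=\xi+A\,\tau_h(Z),\qquad Z\sim\mathcal{SN}_p(0,\bar\Psi,\eta),\tag{1}$$

where $\tau_h$ is the component-wise Tukey-$h$ transformation and $A$ is any invertible matrix. The components of $\tau_h(Z)$ are dependent in general, so the results above do not apply. We know of no earlier result on identifiability or rates in this model.

In this article, we find its exact local minimax rates when $p$ is fixed, every $h_j$ is positive, and the parameter lies in a compact set. Put

$$\gamma_j=h_j(1+\eta_j^2),\qquad \rho_{kj}=\frac{\bar\Psi_{kj}+\eta_k\eta_j}{\sqrt{(1+\eta_k^2)(1+\eta_j^2)}},$$

so that $1/\gamma_j$ is the tail index of the $j$th component. For $k\ne j$ define

$$\lambda_{kj}=\tfrac12\Big\{\gamma_j-\gamma_k+\sqrt{(\gamma_j+\gamma_k)^2-4\rho_{kj}^2\gamma_j\gamma_k}\Big\},\qquad \iota_{kj}=\mathbf 1\{\rho_{kj}=0\}.\tag{2}$$

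From $n$ observations, the tilt of the $j$th column of $A$ toward the $k$th column can be estimated at the rate

$$r_{kj}(n)\asymp\begin{cases}n^{-1/2},&\lambda_{kj}<1/2,\\ n^{-1/2}(\log n)^{-(1+2\iota_{kj})/4},&\lambda_{kj}=1/2,\\ n^{-\lambda_{kj}}(\log n)^{(\lambda_{kj}-\iota_{kj})/2},&\lambda_{kj}>1/2,\end{cases}\tag{3}$$

and no faster (Propositions 8 and 9). When $\rho_{kj}=0$ we have $\lambda_{kj}=\gamma_j$, the exponent familiar from the independent case. Any nonzero $\rho_{kj}$ lowers $\lambda_{kj}$. Thus the tail indices alone do not determine the rate, even under a Gaussian copula, whose extremes are asymptotically independent.

The passage from Hellinger distances to rates is classical (Le Cam, 1973; Ibragimov and Has'minskii, 1981; Birgé, 1983). Our main work is a uniform two-sided bound on this distance (Proposition 7). Its difficult part is to show that simultaneous tilts of several directions cannot cancel, in a regime where the Fisher information may be infinite.

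Section 2 defines the model, and Section 3 establishes identifiability and the Hellinger bound. Section 4 treats estimation and testing. Section 5 gives examples and Section 6 lists what remains open. Three auxiliary proofs are in the supplementary material.

## 2 Skew-Normal-Tukey-$h$ Distribution with Free Directions

We recall some skew-normal facts and then define the model.

### 2.1 Skew-Normal Distribution

Let $\bar\Psi$ be a positive definite correlation matrix, $\eta\in\mathbb R^p$ and $\Omega=\bar\Psi+\eta\eta^\top$. The probability density function (pdf) of $Z\sim\mathcal{SN}_p(0,\bar\Psi,\eta)$ is

$$q(z)=2\phi_p(z;0,\Omega)\,\Phi(\beta^\top z),\qquad \beta=\bar\Psi^{-1}\eta\big/\sqrt{1+\eta^\top\bar\Psi^{-1}\eta}.$$

We use the following standard facts (Azzalini and Capitanio, 2014).

- *Even functions:* since $q(z)+q(-z)=2\phi_p(z;0,\Omega)$, an even function of $Z$ has the same law as it would under $\mathcal N_p(0,\Omega)$.
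- *Curvature:* since $-1<(\log\Phi)''<0$, we have $\Omega^{-1}\preceq-\nabla^2\log q\preceq\Omega^{-1}+\beta\beta^\top$.
- *Marginals and moments:* subvectors of $Z$ are skew-normal, $\mathbb EZ=\sqrt{2/\pi}\,\eta$, $\mathbb EZZ^\top=\Omega$, and $\mathbb P(Z_k<0)=1/2-\arctan(\eta_k)/\pi$.

### 2.2 Stretching Along Arbitrary Directions

Write $\tau_k(z)=z\exp(h_kz^2/2)$ and $\tau_h(z)=\{\tau_1(z_1),\dots,\tau_p(z_p)\}^\top$.

**Definition 1.** Let $p\geq2$, $\vartheta=(\bar\Psi,\eta,h)$ with $h\in(0,\infty)^p$, and $X=\tau_h(Z)$. For $\theta=(\xi,A,\vartheta)$ with $A$ invertible, $P_\theta$ is the law of $Y=\xi+AX$. The columns $a_1,\dots,a_p$ of $A$ are its *stretching directions*.

A positive diagonal $A$ gives the $\mathcal{SNTH}$ distribution. With $W_0$ the principal branch of the Lambert function, the inverse of $\tau_k$ is $g_k(x)=x\exp\{-W_0(h_kx^2)/2\}$ (Goerg, 2015). The pdf of $X$ is

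$$f(x)=q\{g(x)\}\prod_kg_k'(x_k),\qquad g_k'(x)=\frac{\exp\{-W_0(h_kx^2)/2\}}{1+W_0(h_kx^2)}.\tag{4}$$

Permuting the columns of $A$ or changing their signs, with the matching change of $\vartheta$, leaves $P_\theta$ unchanged. We call this a *relabeling*. Throughout, $\Theta$ is a compact set of parameters in which no two distinct points are relabelings of each other. Any sufficiently small closed ball qualifies.

Unless stated otherwise, the positive constants $c,C$, and those implicit in $\asymp$, depend only on $\Theta$. They may change from line to line. The Hellinger distance is given by $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Applied to random vectors, $H$ refers to their laws.

## 3 Properties of the Distribution

We prove identifiability, study the ratios of the components of $X$, and show that these ratios determine the Hellinger distance.

### 3.1 Identifiability

The next proposition reads the directions off the complex singularities of the pdf.

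**Proposition 1.** *If $P_\theta=P_{\theta'}$, then $\theta'$ is a relabeling of $\theta$.*

*Proof.* The function $W_0$ is holomorphic and different from $-1$ off $(-\infty,-1/e]$, and it tends to $-1$ at $-1/e$ (Corless et al., 1996). Put $s_k=(eh_k)^{-1/2}$. Then $g_k$ is holomorphic with $g_k'\neq0$ in the strip $|\operatorname{Im}x|<s_k$, and it continues across all boundary points other than $\pm is_k$. At those two points, $g_k\to\pm ih_k^{-1/2}$ and $|g_k'|\to\infty$. The function $q$ is entire, and

$$q(\pm ih_k^{-1/2}e_k)\ne0\tag{5}$$

because $\operatorname{Re}\Phi(it)=1/2$ for real $t$.

Hence $f$ is holomorphic on $\mathbb R^p+iQ$, where $Q=\prod_k(-s_k,s_k)$. It is unbounded near every point with $x_k=\pm is_k$ and the other coordinates in their open strips. Indeed, $q\{g(x)\}$ is holomorphic there in the other coordinates, so by (5) it is nonzero on a dense set.

Now let $X\overset d=b+BX'$, with $B=A^{-1}A'$ and $b=A^{-1}(\xi'-\xi)$. Then $f$ also has a holomorphic extension to $\mathbb R^p+iBQ'$, and the two extensions agree on the intersection of the tubes. If $BQ'\not\subset Q$, the open convex set $BQ'$ contains a point $y$ in the relative interior of a facet of $Q$. Then $f$ is bounded near $iy$, a contradiction. By symmetry, $BQ'=Q$. Since $B$ maps edges of one box to edges of the other, it is positive diagonal after a relabeling.

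Comparing the two boundary singularities of the $k$th marginal pdfs gives $b_k=0$. Comparing $\mathbb P(X_k<0)$ gives $\eta_k=\eta_k'$. Comparing quantiles then gives $ze^{h_kz^2/2}=B_{kk}ze^{h_k'z^2/2}$ for all $z$. Thus $B=I$ and $h=h'$. Finally $Z\overset d=Z'$, so $\bar\Psi=\bar\Psi'$. ∎

The quantitative version uses a compactness argument familiar from mixture models (Chen, 1995; Ho and Nguyen, 2016).

**Proposition 2.** *For $\theta,\theta'\in\Theta$, $H(P_\theta,P_{\theta'})\ge c|\theta-\theta'|$.*

*Proof.* Otherwise there are pairs $\theta_m\neq\theta_m'$ whose pdfs have $L^1$ distance $o(|\theta_m-\theta_m'|)$. By Proposition 1, along a subsequence both converge to one point $\theta$, and their normalized difference converges to a unit vector $\dot\theta$. By Fatou's lemma, the derivative of the pdf in the direction $\dot\theta$ vanishes identically.

Write $\dot\xi=Ab$ and $\dot A=AE$. In the latent coordinates, this vanishing reads $\dot q=\operatorname{div}(vq)$, where

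$$v_k(z)=\frac{N_k(z)}{(1+h_kz_k^2)e^{h_kz_k^2/2}},\qquad N_k(z)=b_k+\sum_jE_{kj}\tau_j(z_j)+\tfrac12\dot h_kz_k^2\tau_k(z_k).$$

The identity extends meromorphically to $\mathbb C^p$. Near $z^*=ih_k^{-1/2}e_k$, the functions $\dot q$ and $v_l$ with $l\ne k$ are holomorphic, so $\partial_k(v_kq)$ has no pole. By (5), $N_k$ must vanish on $\{z_k=z_k^*\}$ near $z^*$.

Varying $z_j$ gives $E_{kj}=0$ for $j\ne k$. Since $\tau_k(z_k^*)=is_k$, the real and imaginary parts give $b_k=0$ and $\dot h_k=2h_kE_{kk}$. Therefore $v(z)=Ez$ with $E$ diagonal.

Integrating $\dot q=\operatorname{div}(Ez\,q)$ against $z$ and $zz^\top$ yields $\dot\eta=-E\eta$ and $\dot{\bar\Psi}=-E\bar\Psi-\bar\Psi E$. The diagonal of $\dot{\bar\Psi}$ is zero, so $E=0$. Hence $\dot\theta=0$, a contradiction. ∎

### 3.2 Ratios of the Components

Let $\langle t\rangle=\sqrt{1+t^2}$ and

$$\psi_{kj}(\varepsilon)=\mathbb E\min\Big\{1,\varepsilon^2\frac{\langle X_j\rangle^2}{\langle X_k\rangle^2}\Big\}.$$

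For $k\ne j$, this function increases continuously and strictly from $0$ to $1$. For real $n>1$, we define $r_{kj}(n)$ by $\psi_{kj}\{r_{kj}(n)\}=1/n$. Both quantities depend on $\vartheta$.

**Proposition 3.** *Fix $\vartheta$ and $k\ne j$. Write $\lambda=\lambda_{kj}$, $\iota=\iota_{kj}$ and $\ell=\log(1/\varepsilon)$. As $\varepsilon\to0$,*

$$\psi_{kj}(\varepsilon)\asymp\begin{cases}\varepsilon^2,&\lambda<1/2,\\ \varepsilon^2\ell^{\iota+1/2},&\lambda=1/2,\\ \varepsilon^{1/\lambda}\ell^{(\iota-\lambda)/(2\lambda)},&\lambda>1/2.\end{cases}$$

*Consequently (3) holds. The constants here and in (3) depend on $\vartheta$.*

*Proof.* The ratio $R=\langle X_j\rangle/\langle X_k\rangle$ is even in $Z$. We may therefore take $(Z_j,Z_k)$ to be centered Gaussian, with covariance the corresponding block $\Omega_2$ of $\Omega$.

The matrix $\Omega_2\operatorname{diag}(h_j,-h_k)$ has trace $\gamma_j-\gamma_k$ and determinant $-\gamma_j\gamma_k(1-\rho_{kj}^2)$. Its eigenvalues are thus $\lambda>0$ and some $-\mu<0$. Diagonalizing, we get independent standard normal $U,V$ with

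$$(Z_j,Z_k)^\top=uU+vV,\qquad h_jZ_j^2-h_kZ_k^2=\lambda U^2-\mu V^2,$$

where $u$ is an eigenvector for $\lambda$. The eigenvector equation gives $(\lambda+\gamma_k)u_k=\Omega_{kj}h_ju_j$. Hence $u_j\ne0$, and $u_k=0$ exactly when $\iota=1$.

Put $R_0=\langle U\rangle^\iota e^{\lambda U^2/2}$. We have $\langle\tau_i(z)\rangle\asymp\langle z\rangle e^{h_iz^2/2}$ and $\langle s+t\rangle\le2\langle s\rangle\langle t\rangle$. It follows that $R\le CR_0\langle V\rangle^2e^{-\mu V^2/2}\le CR_0$, and that $R\ge cR_0$ on $\{|V|\le1\}$.

Let $t_\varepsilon\asymp\sqrt\ell$ be the positive solution of $\varepsilon\langle t\rangle^\iota e^{\lambda t^2/2}=1$. Then

$$\psi_{kj}(\varepsilon)\asymp\mathbb E\min(1,\varepsilon^2R_0^2)\asymp\varepsilon^2\int_0^{t_\varepsilon}\langle t\rangle^{2\iota}e^{(\lambda-1/2)t^2}dt+\frac{e^{-t_\varepsilon^2/2}}{t_\varepsilon}.$$

The last term has order $\varepsilon^{1/\lambda}\ell^{(\iota-\lambda)/(2\lambda)}$. For $\lambda>1/2$, the first term has that same order. For $\lambda\le1/2$, the first term dominates and has the stated order. Solving $\psi_{kj}(r)=1/n$ gives (3). ∎

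To handle all ratios together, define for a matrix $E$

$$m_E(x)=\max_k\sum_j|E_{kj}|\frac{\langle x_j\rangle}{\langle x_k\rangle},\qquad w_E=\min(1,m_E^2),\qquad\psi(E)=\mathbb E\,w_E(X).$$

Let $\|E\|=m_E(0)$ be the maximum row sum norm. Then $m_E(x)=\|D^{-1}ED\|$ with $D=\operatorname{diag}\langle x_i\rangle$, so $m_E$ is subadditive and submultiplicative in $E$. This gives

$$w_{(I+F)(I+G)-I}\le9(w_F+w_G),\qquad w_{(I+E)^{-1}-I}\le4w_E.\tag{6}$$

Since $\mathbb P(|X|\le1)\ge c$, we also have

$$\psi(E)\asymp\sum_{k,j}\psi_{kj}(|E_{kj}|),\qquad \psi(E)\ge c\min(1,\|E\|^2).\tag{7}$$

In particular, $r_{kj}(n)\le Cn^{-1/2}$ for large $n$.

Write $x\sim_Kx'$ if $1/K\le\langle x_i\rangle/\langle x_i'\rangle\le K$ for all $i$. In that case $w_E(x')\le K^4w_E(x)$. Let $S(x)=1+\sum_k\langle x_k\rangle|\partial_k\log f(x)|$. Inside expectations, all these functions are evaluated at $X$. The next proposition is proved in Section S1.

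**Proposition 4.** *Let $\|E\|,\|F\|,\|G\|\le1/2$ and $K\ge2$.*

*(a) $\mathbb E(w_ES^4)\le C\psi(E)$.*

*(b) $\mathbb P(m_E>K)\le CK^{-c}\psi(E)$.*

*(c) $\mathbb P\{(I+E)X\not\sim_KX\}\le CK^{-c}\psi(E)$.*

*(d) Suppose the nonzero columns of $F$ and $G$ occupy disjoint positions. For every $\delta>0$ there is $C_\delta$ such that*

$$\mathbb E\min(w_F,w_G)\le\delta\{\psi(F)+\psi(G)\}+C_\delta\|F\|^2.$$

Since $w_{E/t}\le w_E/t+\mathbf 1\{m_E>\sqrt t\}$, part (b) gives

$$t^{-2}\psi(E)\le\psi(E/t)\le Ct^{-c}\psi(E),\qquad t\ge1,\quad\|E\|\le1/2.\tag{8}$$

### 3.3 Hellinger Distance

Let $d(E)=H\{X,(I+E)X\}$. Because $H$ is invariant under bijections, $d(E)$ is the $L^2$ norm of

$$\Delta_E(x)=\sqrt{|\det(I+E)|\,f(x+Ex)}-\sqrt{f(x)}.$$

We need to know where $\Delta_E$ is concentrated, and we need a lower bound for univariate shifts. The next two propositions are proved in Sections S2 and S3.

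**Proposition 5.** *Let $\|E\|\le1/4$ and $K\ge2$. Let $M,M'$ be Borel sets such that $x\in M$ and $x'\sim_Kx$ imply $x'\in M'$. Then*

$$\int_M\Delta_E^2\le CK\,\mathbb E(w_E\mathbf 1_{M'})+CK^{-c}\psi(E).$$

**Proposition 6.** *Let $V=\tau_k(T)$, where $T$ has any positive log-concave pdf on $\mathbb R$. For all real $s$,*

$$H^2(V,V+s)\ge c\,\mathbb E\min(1,s^2/\langle V\rangle^2),$$

*where $c$ does not depend on the law of $T$.*

We can now prove the central result.

**Proposition 7.** *For $\theta,\theta'\in\Theta$, put $E=A^{-1}A'-I$. With $\psi_{kj}$ computed under $\vartheta$,*

$$H^2(P_\theta,P_{\theta'})\asymp|\theta-\theta'|^2+\sum_{k\ne j}\psi_{kj}(|E_{kj}|).\tag{9}$$

*Proof.* We first show that, for some $\varepsilon_0>0$,

$$d(E)^2\asymp\psi(E)\quad\text{for all matrices with }\|E\|\le\varepsilon_0.\tag{10}$$

The upper bound is Proposition 5 with $M=M'=\mathbb R^p$ and $K=2$. Proposition 2, applied to the parameters $(0,I+E,\vartheta)$ with $\|E\|\le1/4$, gives $d(E)\ge c\|E\|$. So it suffices to prove

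$$\psi(E)\le C\{d(E)^2+\|E\|^2\}.\tag{11}$$

We use induction on the number of nonzero columns of $E$, decreasing $\varepsilon_0$ at each of the $p$ steps.

*One column.* Let $E=ve_j^\top$, and let $v^\circ$ be $v$ with its $j$th entry set to zero. Then $I+E=(I+v_je_je_j^\top)(I+v^\circ e_j^\top)$. The triangle inequality and the upper bound give $d(v^\circ e_j^\top)\le d(E)+C\|E\|$.

Fix $k\ne j$. Discarding all coordinates except $j$ and $k$ cannot increase $H$. Given $X_j$, the perturbation shifts $X_k$ by $v_kX_j$, and the conditional pdf of $Z_k$ is log-concave. By Proposition 6,

$$d(v^\circ e_j^\top)^2\ge c\,\mathbb E\min\{1,v_k^2X_j^2/\langle X_k\rangle^2\}\ge c\{\psi_{kj}(|v_k|)-v_k^2\}.$$

Summing over $k$ and using (7) proves (11).

*Several columns.* Let $F$ be $E$ with one nonzero column, say the $j$th, set to zero. Put $G=(I+E)^{-1}(F-E)$. Only column $j$ of $G$ is nonzero, $\|F\|,\|G\|\le2\|E\|$, and $I+E=(I+F)(I+G)^{-1}$. Write $\sigma=\psi(F)+\psi(G)$. By (6) and invariance,

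$$\psi(E)\le C\sigma,\qquad d(E)^2=\int(\Delta_F-\Delta_G)^2.$$

Let $M=\{w_F\le w_G\}$. Apply Proposition 5 to $F$ with $M'=\{w_F\le K^8w_G\}$, and symmetrically to $G$ on $M^c$. This gives

$$J:=\int_M\Delta_F^2+\int_{M^c}\Delta_G^2\le CK^9\,\mathbb E\min(w_F,w_G)+CK^{-c}\sigma.$$

Choosing $K$ large and then applying Proposition 4(d), we get $J\le\delta\sigma+C_\delta\|E\|^2$ for any given $\delta>0$.

Now use $(s-t)^2\ge\frac12(s^2+t^2)-\frac32s^2$, with $s=\Delta_F$ on $M$ and $s=\Delta_G$ on $M^c$. By the induction hypothesis,

$$d(E)^2\ge\tfrac12\{d(F)^2+d(G)^2\}-\tfrac32J\ge(c-\tfrac32\delta)\sigma-C_\delta\|E\|^2.$$

A small $\delta$ proves (11), and hence (10).

*All parameters.* If $\|E\|>\varepsilon_0$, both sides of (9) are of order one by Proposition 2. Otherwise, let $\theta''=(\xi,A',\vartheta)$, so that $H(P_\theta,P_{\theta''})=d(E)$.

The scores for $\xi$ and $\vartheta$ are bounded by a polynomial in $|z|$, uniformly on compact parameter sets. This follows from (4), from $|(\log\Phi)'(t)|\le1+|t|$, and from $\partial g_k/\partial h_k=-z_k^3/\{2(1+h_kz_k^2)\}$. The Fisher information for these parameters is therefore bounded along the segment from $\theta''$ to $\theta'$, and

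$$H(P_{\theta''},P_{\theta'})\le C(|\xi-\xi'|+|\vartheta-\vartheta'|).\tag{12}$$

Thus $|H(P_\theta,P_{\theta'})-d(E)|\le C|\theta-\theta'|$. With Proposition 2, this gives $H(P_\theta,P_{\theta'})\asymp d(E)+|\theta-\theta'|$. Equations (7) and (10) finish the proof. ∎

The shears $I+\varepsilon e_ke_j^\top$, $k\neq j$, form a group, so the Fisher information $\mathcal I$ for $\varepsilon$ is constant along them. Hence $H^2\le\mathcal I\varepsilon^2/4$, while Fatou's lemma gives $\mathcal I\le4\liminf H^2/\varepsilon^2$. By Propositions 3 and 7, $\mathcal I$ is finite exactly when $\lambda_{kj}<1/2$.

## 4 Inference for the Stretching Directions

Let $Y_1,\dots,Y_n$ be a random sample from $P_\theta$. For an estimator $\widehat A$ and $k\neq j$, we measure the tilt of $\widehat a_j$ toward $a_k$ by

$$L_{kj}(\widehat A,A)=\left|\frac{(A^{-1}\widehat A)_{kj}}{(A^{-1}\widehat A)_{jj}}\right|,$$

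with $L_{kj}=\infty$ if the denominator vanishes. This loss does not depend on the length of $\widehat a_j$. The bounds of Sections 4.1 and 4.2 are uniform over $\Theta$, including across the transitions in (3).

### 4.1 Lower Bound

**Proposition 8.** *There are $c_0>0$ and $n_0$ with the following property. Let $\theta\in\Theta$, $k\ne j$ and $n\ge n_0$. Obtain $\theta'$ from $\theta$ by replacing $a_j$ with $a_j+2c_0r_{kj}(n)a_k$. Then every estimator satisfies*

$$\max_{\theta^*\in\{\theta,\theta'\}}\mathbb P_{\theta^*}\{L_{kj}(\widehat A,A^*)\ge c_0r_{kj}(n)\}\ge1/3.$$

*Proof.* By (8) and (10), $H^2(P_\theta,P_{\theta'})\le Cc_0^{\,c}/n$, which is at most $1/(9n)$ for small $c_0$. The total variation distance between the laws of the two samples is then at most $1/3$.

The ratios inside $L_{kj}(\widehat A,A)$ and $L_{kj}(\widehat A,A')$ have the same denominator and differ by exactly $2c_0r_{kj}(n)$. At least one of the two losses is therefore at least $c_0r_{kj}(n)$. Hence the two probabilities sum to at least $2/3$. ∎

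If $\theta$ is interior to $\Theta$, then $\theta'\in\Theta$ for large $n$, so this is a local minimax bound. The same argument with (12) gives the lower bound $n^{-1/2}$ for each free coordinate of $\xi$ and $\vartheta$.

### 4.2 Parameter Estimation

We use the following theorem of Le Cam (1973) and Birgé (1983, 2006). Suppose that, within a family of distributions, every Hellinger ball can be covered by at most $N_0$ balls of half its radius. Then there is an estimator $\widehat P$ with values in the family such that $\mathbb E_PH^2(\widehat P,P)\le C(N_0)/n$ for all $P$ in the family. It is built from pairwise tests on a net.

**Proposition 9.** *There is an estimator $\widehat\theta\in\Theta$ such that, for all $\theta\in\Theta$, $n\ge2$ and $t\ge2$,*

$$\mathbb E_\theta H^2(P_{\widehat\theta},P_\theta)\le C/n,\qquad\mathbb E_\theta|\widehat\theta-\theta|^2\le C/n,$$

$$\mathbb P_\theta\{L_{kj}(\widehat A,A)>t\,r_{kj}(n)\text{ for some }k\ne j\}\le Ct^{-c}+C/n.$$

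*Proof.* We verify the covering condition. By compactness, it suffices to treat a ball of small radius $r$ centered at $P_\theta$. Parameterize its points by $(\xi',E,\vartheta')$, where $E=A^{-1}A'-I$. Let $\bar E_{kj}$ be the supremum of $|E_{kj}|$ over the ball. By (9), every coordinate has a range of length at most $Cr$, and $\|\bar E\|\le Cr$ and $\psi(\bar E)\le Cr^2$.

Divide each range into $N$ equal intervals. Let $\theta_1,\theta_2$ be points of the ball in the same cell, with matrices $E_1,E_2$. Let $\psi^{(1)}$ and $d^{(1)}$ be computed under $\vartheta_1$. By (10) and (12),

$$\psi^{(1)}(\bar E)\le Cd^{(1)}(\bar E)^2\le C\{d(\bar E)+Cr\}^2\le Cr^2.$$

Put $F=A_1^{-1}A_2-I=(I+E_1)^{-1}(E_2-E_1)$. Apply Cramer's rule to $D^{-1}(I+E_1)D$, whose determinant is close to one. This gives $m_F\le C(1+m_{\bar E})^{p-1}m_{\bar E}/N$. Hence, for $K\geq2$,

$$w_F\le CK^{2p}N^{-2}w_{\bar E}+\mathbf 1\{m_{\bar E}>K\}.$$

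Proposition 4(b) and (9) now give

$$H^2(P_{\theta_1},P_{\theta_2})\le C(K^{2p}N^{-2}+K^{-c})r^2.$$

Choose $K$ and then $N$ to make this less than $r^2/4$. The number of cells does not depend on $\theta$ or $r$, so the covering condition holds. This proves the first bound, and Proposition 2 gives the second.

Let $\widehat E=A^{-1}\widehat A-I$. By the second bound, $\|\widehat E\|\le1/2$ with probability at least $1-C/n$. On that event, $L_{kj}>t\,r_{kj}(n)$ implies $|\widehat E_{kj}|>t\,r_{kj}(n)/2$. Then (8) and (9) give $H^2(P_{\widehat\theta},P_\theta)\ge ct^c/n$, and Markov's inequality completes the proof. ∎

Thus $r_{kj}(n)$ is the exact local minimax rate. The next proposition shows that maximum likelihood has the same polynomial exponents.

**Proposition 10.** *Let $\widetilde\theta$ maximize the likelihood over $\Theta$. For large $n$ and all $\theta\in\Theta$, with probability at least $1-C/n$,*

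$$L_{kj}(\widetilde A,A)\le C\,r_{kj}(n/\log n)\quad\text{for all }k\ne j.$$

*Proof.* Since $\mathbb E|Y|^c\le C$ for some $c>0$, all $|Y_i|$ are at most $n^C$ with probability at least $1-C/n$. On this event, the gradient of the log-likelihood is bounded by a power of $n$ on a neighborhood of $\Theta$. Also, (8) and (9) give $H(P_\theta,P_{\theta'})\le C|\theta-\theta'|^c$.

Hence there is a fixed net in $\Theta$, with at most $n^{C_1}$ points, whose point nearest to $\widetilde\theta$ has two properties on this event. It is within Hellinger distance $n^{-1/2}$ of $\widetilde\theta$, and its likelihood is at least $e^{-1}$ times that of $\theta$.

Consider a fixed net point at Hellinger distance $H$ from $\theta$. By Markov's inequality for the square root of the likelihood ratio, it has the second property with probability at most $e^{1/2}(1-H^2/2)^n$. A union bound gives $H^2(P_{\widetilde\theta},P_\theta)\le C\log n/n$ with probability at least $1-C/n$. Now apply (8) and (9) as in the previous proof. ∎

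### 4.3 Testing the $\mathcal{SNTH}$ Model

The same rates determine which departures from the coordinate axes can be detected. The null hypothesis $H_0$ consists of all points of $\Theta$ with diagonal $A$.

**Proposition 11.** *Let $\theta=(\xi,\omega,\vartheta)$ be interior to $\Theta$, with $\omega$ diagonal. Let $\theta_n=(\xi,\omega(I+E_n),\vartheta)$, where $E_n\to0$ has zero diagonal. Tests of $H_0$ with size tending to $0$ and power at $\theta_n$ tending to $1$ exist if and only if*

$$\max_{k\ne j}|E_{n,kj}|/r_{kj}(n)\to\infty.$$

*Proof.* By (7) and (8), the condition is equivalent to $n\psi(E_n)\to\infty$. If it fails, $nH^2(P_\theta,P_{\theta_n})$ is bounded along a subsequence. The affinity $(1-H^2/2)^n$ then stays away from zero, and so does the sum of the two error probabilities.

Suppose the condition holds, and put $E_n'=(I+E_n)^{-1}-I$. For any null point with matrix $\omega'$, the off-diagonal entries of $(I+E_n')\omega^{-1}\omega'$ are comparable in size to those of $E_n'$. The diagonal of $E_n'$ is $O(\|E_n\|^2)$. By (6), (7) and (9), the Hellinger distance $\delta_n$ from $P_{\theta_n}$ to $H_0$ satisfies, for large $n$,

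$$\delta_n^2\ge c\psi(E_n)-C\|E_n\|^4\ge\tfrac c2\,\psi(E_n).$$

Reject when $P_{\widehat\theta}$ is farther than $\delta_n/2$ from $H_0$. By Proposition 9, both error probabilities are at most $C/(n\delta_n^2)$, which tends to zero. ∎

## 5 Examples

From (2), $\lambda_{kj}\le\gamma_j$, with equality exactly when $\rho_{kj}=0$. All rates are therefore root-$n$ under the finite-variance condition $\max_j\gamma_j<1/2$ of Mondal and Genton (2023, Proposition 4).

*Correlation.* If $\gamma_j=\gamma_k=\gamma$, then $\lambda_{kj}=\gamma(1-\rho_{kj}^2)^{1/2}$. Take $\gamma=1$, so that both components have the tail index of the Cauchy law. The rate is $n^{-1}$ at $\rho_{kj}=0$ and $n^{-4/5}(\log n)^{2/5}$ at $\rho_{kj}=3/5$. Once $|\rho_{kj}|>\sqrt3/2$, it is only $n^{-1/2}$.

*Skewness.* If $\bar\Psi_{kj}=0$, $h_j=h_k=h_0$ and $\eta_j=\eta_k=\eta_0$, then $\lambda_{kj}=h_0(1+2\eta_0^2)^{1/2}$. Enough skewness makes the model nonregular for any $h_0>0$.

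*Italian wine data.* The maximum likelihood fit in Mondal and Genton (2023, Section S3) gives $\gamma\approx(0.57,0.30,0.17)$, $\rho_{21}\approx0.54$ and $\rho_{31}\approx-0.07$. Hence $\lambda_{21}\approx0.51$ and $\lambda_{31}\approx0.57$. The fitted distribution lies in the nonregular regime, although the reported standard errors are too large to say the same of the population.

## 6 Discussion

We have found the exact local minimax rates for the stretching directions in (1), for fixed dimension, positive tail parameters and compact parameter sets. The exponent also has the form

$$\lambda_{kj}=\max\{h_jz_j^2-h_kz_k^2:\ z^\top\Omega^{-1}z=1\},$$

in the spirit of the limit-set description of extremes (Nolde and Wadsworth, 2022). It measures the largest ratio between two components in a sample. The point of the ellipsoid that maximizes $z_j^2$ alone gives only $\gamma_j-\rho_{kj}^2\gamma_k$, which is strictly smaller when $\rho_{kj}\ne0$.

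Our results do not cover $h_j=0$, and we have not tracked the dependence of the constants on $p$. The estimator of Proposition 9 is not designed for practical computation. We have not determined whether the logarithmic loss in Proposition 10 is real, or what the limit laws are when $\lambda_{kj}\ge1/2$.

## Supplementary Material

### S1 Proof of Proposition 4

We view $w_E$ and $m_E$ as functions of $z=g(x)$. Direct differentiation gives

$$\Big|\frac{d}{dt}\log\langle\tau_k(t)\rangle\Big|\le C|t|,\qquad\frac{\langle\tau_k(t)\rangle}{\tau_k'(t)}\le\frac C{\langle t\rangle},\qquad\frac{|\tau_k''(t)|}{\tau_k'(t)}\le C|t|.\tag{13}$$

Let $\zeta=-\nabla\log q$. The curvature bounds of Section 2.1 give

$$\log q(z+u)\ge\log q(z)-u^\top\zeta(z)-C|u|^2,\qquad z^\top\zeta(z)\ge c|z|^2-C.\tag{14}$$

**(a)** By (13), $S\le C(1+\sum_k|\zeta_k|/\langle z_k\rangle)$. The maps $z\mapsto z^\pm=z\pm e_k/(2\langle z_k\rangle)$ are bijections with Jacobians in $[1/2,3/2]$. By (13) and (14),

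$$w_E(z)\le Cw_E(z^\pm),\qquad q(z)\exp\{\mp\zeta_k(z)/(2\langle z_k\rangle)\}\le Cq(z^\pm).$$

Multiplying and integrating gives $\mathbb E[w_E\exp\{|\zeta_k|/(2\langle Z_k\rangle)\}]\le C\psi(E)$, which implies (a).

**(b)** We may assume $E\ne0$. Since $m_E$ is even, we may take $Z=\sqrt T\,\Omega^{1/2}U$, with $T\sim\chi_p^2$ and $U$ independent and uniform on the sphere. For fixed $U$, (13) shows that $\log m_E$ is $C_0$-Lipschitz in $T$ for some constant $C_0$. It is negative at $T=0$.

Suppose $m_E>e^{2C_0t}$ at $T$. Then $T>2t$, and $m_E>1$ at $T-t$. The $\chi^2_p$ pdf at such a $T$ is at most $2^{p/2}e^{-t/2}$ times its value at $T-t$. Therefore

$$\mathbb P(m_E>e^{2C_0t})\le2^{p/2}e^{-t/2}\,\mathbb P(m_E>1)\le2^{p/2}e^{-t/2}\psi(E).$$

**(c)** Put $B=I+E$. The event implies $m_E>1/2$, so its probability is at most $4\psi(E)$. We may thus assume $K\ge100$. Since $\langle(Bx)_k\rangle\le(1+m_E)\langle x_k\rangle$, part (b) handles the event $\langle(Bx)_k\rangle>K\langle x_k\rangle$.

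It remains to treat $\langle(Bx)_k\rangle<\langle x_k\rangle/K$. Fix the other coordinates and write $(Bx)_k=B_{kk}(x_k-x^*)$, where $B_{kk}\in[1/2,3/2]$. The event forces $|x^*|\ge2$ and $|x_k-x^*|\le5|x^*|/K$.

On the interval $J$ between $x^*/2$ and $2x^*$, we have $\langle x_k\rangle\asymp|x^*|$ and $m_E\ge|B_{kk}x^*|/\langle x_k\rangle\ge c$. Hence

$$\sup_Jf\le\frac1{|J|}\int_Jf\,dx_k+\int_J|\partial_kf|\,dx_k\le\frac C{|x^*|}\int w_ESf\,dx_k.$$

Multiply by $10|x^*|/K$ and integrate over the other coordinates. By (a), the probability is at most $C\psi(E)/K$.

**(d)** Splitting both matrices into columns, we may assume that only column $j$ of $F$ and only column $l\ne j$ of $G$ are nonzero. For $t>0$, let $\Lambda_i=\{z:\operatorname{sign}(z_i)\zeta_i(z)>t\}$.

For $i\ne j$, the function $w_F$ is nonincreasing in $|z_i|$. Put $z'=z-\operatorname{sign}(z_i)e_i$. Either $|z_i'|\le|z_i|$ or both lie in $[0,1]$, so $w_F(z)\le Cw_F(z')$. On $\Lambda_i$, (14) gives $q(z)\le Ce^{-t}q(z')$. The map $z\mapsto z'$ is a translation on each of two half-spaces. Hence

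$$\mathbb E(w_F\mathbf 1_{\Lambda_i})\le Ce^{-t}\psi(F),\qquad i\ne j.$$

Since $j\ne l$, the same argument gives $\mathbb E(w_G\mathbf 1_{\Lambda_j})\le Ce^{-t}\psi(G)$.

Outside $\bigcup_i\Lambda_i$, (14) gives $c|z|^2-C\le t\sum_i|z_i|$. So $z$ is bounded there, and $w_F\le C_t\|F\|^2$. Choosing $t$ large proves (d). ∎

### S2 Proof of Proposition 5

First suppose $m_E(x)\le1/2$. For $t\in[0,1]$, the point $x_t=x+tEx$ satisfies $x_t\sim_2x$. Moreover,

$$|(Ex)_k|\le2m_E(x)\langle x_{t,k}\rangle,\qquad|\operatorname{tr}\{(I+tE)^{-1}E\}|\le2p\,m_E(x),\qquad m_E(x)^2\le16w_E(x_t).$$

These bounds give

$$\Big|\frac d{dt}\sqrt{|\det(I+tE)|f(x_t)}\Big|^2\le C\,|\det(I+tE)|\,(w_ES^2f)(x_t).$$

By the Cauchy–Schwarz inequality and a change of variables, the integral of $\Delta_E^2$ over $M\cap\{m_E\le1/2\}$ is at most $C\,\mathbb E(w_ES^2\mathbf 1_{M'})$. This has the required bound, by $S^2\le K+S^4/K$ and Proposition 4(a).

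On $M\cap\{m_E>1/2\}$, use $\Delta_E^2(x)\le f(x)+|\det(I+E)|f(x+Ex)$. The first term integrates to at most $4\mathbb E(w_E\mathbf 1_M)$. The second integrates to $\mathbb P\{\widetilde X\in M,\ m_E(\widetilde X)>1/2\}$, where $\widetilde X=(I+E)^{-1}X$.

If $m_E(X)\le1/8$, then $\widetilde X\sim_2X$ and $m_E(\widetilde X)\le1/2$. The last probability is therefore at most

$$\mathbb P\{m_E(X)>1/8,\ X\in M'\}+\mathbb P(\widetilde X\not\sim_KX)\le64\,\mathbb E(w_E\mathbf 1_{M'})+CK^{-c}\psi(E).$$

Here we applied Proposition 4(c) to $(I+E)^{-1}-I$ and used (6). ∎

### S3 Proof of Proposition 6

By reflection, assume that $T$ has a nonnegative mode, so its pdf is nondecreasing on $(-\infty,0]$. Both sides are even in $s$, so take $s>0$. Let $u$ be the square root of the pdf of $V$, and put $\delta(x)=u(x)-u(x-s)$. Then $H^2(V,V+s)=\int\delta^2$.

Suppose first that $s\ge1$. For $|x|\ge1$, the number $b=W_0(h_kx^2)$ is at least $W_0(h_k)$, and

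$$-x(\log g_k')'(x)=\frac{b(3+b)}{(1+b)^2}\ge\frac b{1+b}\ge c.$$

For $x\le-1$, it follows that $u(x-s)^2\le u(x)^2(1+s/|x|)^{-c}$. Thus $\delta(x)\ge c\,u(x)\min(1,s/|x|)$, and

$$\int_{-\infty}^{-1}u^2\min(1,s^2/x^2)\,dx\le C\int\delta^2,\qquad\text{in particular}\quad\int_{-1-s}^{-1}u^2\le C\int\delta^2.\tag{15}$$

Hardy's inequality states that $\sum_{i\ge1}\{(b_1+\dots+b_i)/i\}^2\le4\sum_{i\ge1}b_i^2$ (Hardy et al., 1952, Theorem 326). For $x\in(-1-s,-1]$, it gives

$$\sum_{i\ge1}i^{-2}u(x+is)^2\le4u(x)^2+8\sum_{i\ge1}\delta(x+is)^2.$$

Also $\min(1,s^2/\langle x+is\rangle^2)\le9/i^2$. Integrating over $x$ and using (15), we obtain

$$\int_{-1}^\infty u^2\min(1,s^2/\langle x\rangle^2)\,dx\le C\int\delta^2.$$

Together with (15), this proves the claim for $s\ge1$.

For $s<1$, let $N=\lceil1/s\rceil\le2/s$. The triangle inequality and the case just proved give

$$H^2(V,V+s)\ge N^{-2}H^2(V,V+Ns)\ge c\,s^2\,\mathbb E\langle V\rangle^{-2},$$

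which is the claim. ∎
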